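\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Ex}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The Cost of Noise and Dimension in\\ Variational Bayes with Intractable Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran, Nott and Kohn showed that when variational Bayes (VB) is run with an estimated likelihood, the asymptotic variance of its output is linear in the variance $\sigma^2$ of the log-likelihood estimate. Their theorem is a limit for a fixed model and a fixed $\sigma^2$. For normal approximations to log-concave posteriors with a bounded condition number, this paper proves a finite-sample version that is uniform in $\sigma^2$ and in the dimension $d$, and shows that no algorithm can improve the order of either the slope or the intercept. To come within $\eps$ of the optimal Kullback-Leibler divergence, order $d^2(d+\sigma^2)/\eps$ likelihood evaluations are sufficient. They are also necessary in the worst case when $1/\eps$ is at most polynomial in $d$, even if the likelihood is exact. When $\sigma^2\gg d$, the minimax error after $M\gg\sigma^2d^2$ evaluations is asymptotic to $\sigma^2d^2/(4M)$. Noise therefore costs only a constant factor until $\sigma^2$ reaches the order of $d$. We also obtain the optimal rates for methods that use gradients or Hessians.

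\medskip\noindent{\bf Keywords.} High dimension, minimax lower bound, noisy likelihood, query complexity, stochastic optimization.
\end{abstract}

\section{Introduction}
Consider a model for data $y$ with parameter $\theta\in\R^d$, prior $p(\theta)$ and likelihood $p(y|\theta)$. Variational Bayes (VB) replaces the posterior $\pi(\theta)$ by the member $q_{\lambda^*}$ of a family $\{q_\lambda\}$ that is closest to it in Kullback-Leibler divergence. In many latent variable models the likelihood has to be estimated by simulation. The user must then decide how precise each estimate should be and how many estimates to compute.

Tran, Nott and Kohn (2017), hereafter TNK, introduced Variational Bayes with Intractable Likelihood (VBIL) for this situation. Their Theorem 1 treats a scalar $\lambda$. It assumes that the error of the log-likelihood estimate has mean $-\sigma^2/2$ and variance $\sigma^2$ at every $\theta$, and that the regularity conditions of Sacks (1958) hold. It concludes that the iterates are asymptotically normal, with the variance they would have under an exact likelihood plus a multiple of $\sigma^2$. TNK note that Sacks's results also cover a vector $\lambda$. They recommend a large $\sigma^2$, with the reservation that the iteration must still converge.

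This leaves three questions. How many evaluations are needed before the linear law is accurate, when $\sigma^2$ and $d$ are large? How do its intercept and slope depend on $d$? Could a different algorithm reduce either of them? We answer these questions for the normal family with unrestricted covariance and for log-concave posteriors with a bounded condition number.

Sections \ref{sec:alg} and \ref{sec:var} describe the version of VBIL that we analyze. Section \ref{sec:main} gives a finite-sample form of the linear law, with an explicit remainder and without Sacks's conditions. It then gives a matching lower bound for all adaptive algorithms. The main difficulty is the intercept. An exact evaluation is a real number known to infinite precision, so there is no noise to limit the information it carries. We hide the posterior precision matrix behind a random polynomial, and show by a rank inequality that no choice of evaluation points removes this polynomial faster than averaging does.

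Several authors have extended VBIL. Gunawan et al.\ (2017) use unbiased estimates of the gradient of the log-likelihood and note a similar linear law, Ong et al.\ (2018) use a synthetic likelihood, and He et al.\ (2022) remove the bias by multilevel Monte Carlo. Le Fay et al.\ (2025) analyze a derivative-free VB method with an exact likelihood. For normal approximations computed from gradients or Hessians, finite-sample upper bounds are given by Lambert et al.\ (2022), Diao et al.\ (2023), Domke et al.\ (2023) and Kim et al.\ (2024), and Park et al.\ (2026) study acceleration and its limits. Lower bounds for noisy derivative-free optimization (Shamir, 2013; Zhang et al., 2026) concern the mode and are driven by the noise. As far as we know, the optimal joint dependence on dimension, noise and accuracy has not been determined for VB based on likelihood evaluations, even when $\sigma=0$.

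Our upper bounds use established tools, which are credited where they appear. The rank inequality extends an idea of Vyb\'\i ral (2020), used by Hinrichs et al.\ (2021) to bound quadrature errors from below, from one integral to $d^2$ integrals computed from the same points.

Section \ref{sec:app} contains two applications. Section \ref{sec:glmm} verifies our assumptions for a logistic mixed model, and Section \ref{sec:der} finds the optimal rates when derivatives are available. The proofs are in the Appendix.

\section{Variational Bayes with an estimated likelihood}\label{sec:alg}
Write $V(\theta)=-\log\{p(\theta)p(y|\theta)\}$. An \emph{evaluation} at $\theta$ returns $\wh V(\theta)=V(\theta)-z$, where $z$ is the error of the log-likelihood estimate. Throughout, $M$ counts evaluations rather than iterations.

We take $q_\lambda=\N(m,B^2)$ with $\lambda=(m,B)$ and $B$ symmetric positive definite. Gradients refer to the norm $|\lambda|^2=|m|^2+\|B\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. With $Z\sim\N(0,I_d)$, the divergence of $q_\lambda$ from $\pi$ is
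\begin{equation}\label{eq:KL}
\KL(\lambda)=\E V(m+BZ)-\log\det B+\text{const}.
\end{equation}
We measure error by the excess divergence $\Ex(\lambda)=\KL(\lambda)-\KL(\lambda^*)$, where $\lambda^*$ is the minimizer. Put $\sym A=(A+A')/2$. At $\theta=m+BZ$ the score is
\[
\zeta_\lambda(Z)=\nabla_\lambda\log q_\lambda(\theta)=\big(B^{-1}Z,\ \sym\{B^{-1}(ZZ'-I)\}\big).
\]
Let $f_\lambda(Z)$ be $V(m+BZ)-|Z|^2/2$ minus its mean. Then $\E\zeta_\lambda=0$ and $\nabla\KL(\lambda)=\E(f_\lambda\zeta_\lambda)$.

Let $\kappa>1$ be the curvature bound in Assumption \ref{ass:V} below. Let $\Lambda$ be the convex set of $\lambda$ for which all eigenvalues of $B$ lie in $[1/(2\sqrt\kappa),2\sqrt\kappa]$. Projection onto $\Lambda$ clips these eigenvalues. The basic step is
\begin{equation}\label{eq:step}
\lambda_{t+1}=\mathrm{Proj}_\Lambda(\lambda_t-\gamma\wh g_t),\qquad \gamma=1/(5\kappa),
\end{equation}
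where $\wh g_t$ estimates $\nabla\KL(\lambda_t)$ from $S_t$ new evaluations.

\section{Variance reduction and averaging}\label{sec:var}
\subsection{Control variate}
Given $\lambda$ and $S\ge2$, draw $\theta_s=m+BZ_s$ independently from $q_\lambda$ and put $F_s=\log q_\lambda(\theta_s)+\wh V(\theta_s)$. We estimate the gradient by the sample covariance
\begin{equation}\label{eq:grad}
\wh g=\frac1{S-1}\sum_{s=1}^S(F_s-\bar F)\,\zeta_\lambda(Z_s),
\end{equation}
where a bar denotes an average; see Salimans and Knowles (2013) and Richter et al.\ (2020). Adding a constant to $\wh V$ does not change $\wh g$.

\subsection{Sample sizes}
Early errors are forgotten geometrically, so most evaluations should be spent near the end (Friedlander and Schmidt, 2012). Put $\rho=1-1/(10\kappa^2)$ and $S_{\min}=\lceil C_0d^2\rceil$, where $C_0\ge2$ is a sufficiently large constant.

\begin{algorithm}\label{alg:1}
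Given $M$, let $T=\lfloor M/(2S_{\min})\rfloor$. Starting from $\lambda_0=(0,I)$, take the steps \eqref{eq:step} with
\[
S_t=S_{\min}+\big\lfloor\tfrac12(1-\rho)\rho^{T-1-t}M\big\rfloor,\qquad t=0,\dots,T-1.
\]
Return $\wh\lambda_M=\lambda_T$.
\end{algorithm}

\subsection{Averaging}
To obtain sharp constants we average the iterates, as in Polyak and Juditsky (1992) and Bach and Moulines (2011).

\begin{algorithm}\label{alg:2}
Given $M$ and $\beta\in(0,1)$, let $J=\lceil\beta^{-1/3}\rceil$ and $S=\lfloor M/(J+1)\rfloor$. Let $\lambda_0$ be the output of Algorithm \ref{alg:1} with budget $S$. Take $J$ steps \eqref{eq:step} with $S_t=S$, and return $\bar\lambda_M=J^{-1}\sum_{t=0}^{J-1}\lambda_t$.
\end{algorithm}

Both algorithms use at most $M$ evaluations. Algorithm \ref{alg:1} does not need to know $\sigma^2$.

\section{The effect of noise and dimension}\label{sec:main}
\begin{assumption}\label{ass:z}
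Given the past, the error $z$ of an evaluation at $\theta$ has a law that depends only on $\theta$. Its mean is the same for all $\theta$, and $\Var(z|\theta)\le\sigma^2$.
\end{assumption}

Assumptions 1 and 2 of TNK imply Assumption \ref{ass:z}. It also covers unbiased log-likelihood estimates whose variance is bounded but varies with $\theta$.

\begin{assumption}\label{ass:V}
The function $V$ is twice continuously differentiable and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$, where $\kappa=1+\delta$ and $0<\delta\le\delta_0$.
\end{assumption}

Here $\delta_0$ is any fixed number, and $\delta$ measures the departure of the posterior from normality. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\delta_0$, and on the numbers $K$ and $k$ below, but not on $d$, $\sigma$, $\delta$, $M$ or $V$.

Let $I_F(\lambda)=\E(\zeta_\lambda\zeta_\lambda')$, and write $f_*$ and $\zeta_*$ for $f_\lambda$ and $\zeta_\lambda$ at $\lambda^*$. Define
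\[
\nu^2=\sigma^2+\delta^2d,\qquad H=\nabla^2\KL(\lambda^*),\qquad \Gamma=\E(f_*^2\zeta_*\zeta_*').
\]

\begin{theorem}\label{thm:up}
Let Assumptions \ref{ass:z} and \ref{ass:V} hold.

\noindent(i) For all $d\ge1$, $\sigma\ge0$ and $M\ge1$,
\[
\E\,\Ex(\wh\lambda_M)\le C\,\frac{d^2(\sigma^2+\delta^2d)}{M}+C|\nabla V(0)|^2e^{-cM/d^2}.
\]
(ii) Assume in addition that $\Var(z|\theta)=\sigma^2$ and $\E\{(z-\E z)^4|\theta\}\le K\sigma^4$ for all $\theta$. If
\begin{equation}\label{eq:beta}
\frac{d^2\{\nu^2+\log(e+|\nabla V(0)|/\nu)\}}{M}\le\beta\le c,
\end{equation}
then
\begin{equation}\label{eq:law}
\Big|\E\,\Ex(\bar\lambda_M)-\frac{\tau_0+\sigma^2\tau_1}{2M}\Big|\le C\beta^{1/6}\,\frac{d^2\nu^2}{M}.
\end{equation}
The coefficients $\tau_0=\tr(H^{-1}\Gamma)$ and $\tau_1=\tr\{H^{-1}I_F(\lambda^*)\}$ do not depend on $\sigma$, and
\begin{equation}\label{eq:tau}
\tau_0\le C\delta^2d^3,\qquad |\tau_1-d(d+3)/2|\le C\delta d^{3/2}.
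\end{equation}
(iii) Under the conditions of (ii), if the model and the noise are fixed while $M\to\infty$ and $\beta\to0$, then
\[
\sqrt M(\bar\lambda_M-\lambda^*)\stackrel{d}{\to}\N\big(0,\ H^{-1}\Gamma H^{-1}+\sigma^2H^{-1}I_F(\lambda^*)H^{-1}\big).
\]
\end{theorem}

Part (iii) is the multivariate counterpart of the theorem of TNK. Part (ii) shows that the linear law takes effect once $M\gg d^2(1+\nu^2)$, apart from a logarithmic cost for a poor starting point.

We now compare these algorithms with all others. An \emph{algorithm with budget $M$} chooses $M$ points of $\R^d$ one after another and then returns a normal distribution. Its choices may be arbitrary measurable functions of the earlier responses and of its own random numbers. Let the errors be independent $\N(-\sigma^2/2,\sigma^2)$, as in Pitt et al.\ (2012). The likelihood estimator is then unbiased and satisfies both assumptions of TNK. Let $\mathcal V$ be the set of $V$ that satisfy Assumption \ref{ass:V} and $|\nabla V(0)|\le\delta\sqrt d$. The minimax error is
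\[
R(M)=\inf_{\text{algorithms}}\ \sup_{V\in\mathcal V}\ \E\,\Ex(\wh\lambda).
\]

\begin{theorem}\label{thm:low}
(i) For each integer $k\ge2$ there is $d_0=d_0(k,\delta_0)$ such that, for $d\ge d_0$, $\sigma\ge0$ and $1\le M\le d^k$,
\[
c\min\Big\{\delta^2d,\ \frac{d^2(\sigma^2+\delta^2d)}M\Big\}\le R(M)\le C\min\Big\{\delta^2d,\ \frac{d^2(\sigma^2+\delta^2d)}M\Big\}.
\]
If $\sigma^2\ge\delta^2d$, the restriction $M\le d^k$ is not needed.

\noindent(ii) If $\delta$ is fixed, $d\to\infty$, $\sigma^2/d\to\infty$ and $\sigma^2d^2/M\to0$, then
\[
R(M)=\{1+o(1)\}\,\frac{\sigma^2d^2}{4M}.
\]
\end{theorem}

Fix $\delta$ and $k$, and let $d$ be large and $d^{-k}\le\eps\le cd$. By part (i), with a larger exponent in place of $k$, the number of evaluations needed for error $\eps$ is of exact order
\[
d^2(d+\sigma^2)/\eps\qquad\text{for every }\sigma^2\ge0.
\]
The lower bound allows surrogate models, quasi-Monte Carlo points and finite differences. It holds even if the mode and the Hessian at the mode are known, since these equal $0$ and $I$ for all the posteriors in its proof.

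This also determines how $\sigma^2$ should be chosen for the class $\mathcal V$. Suppose, as TNK do, that an evaluation takes time proportional to $1/\sigma^2$. The best achievable computing time at noise level $\sigma^2$ is then of order
\[
\mathrm{CT}(\sigma^2)=\frac{d^2}{\eps}\Big(1+\frac d{\sigma^2}\Big).
\]
The value $\sigma^2\approx1$ recommended for pseudo-marginal samplers (Pitt et al., 2012) loses a factor of order $d$, whichever VB algorithm is used. Beyond $\sigma^2\approx d$ only a constant factor remains to be gained. No value of $\sigma^2$ prevents Algorithm \ref{alg:1} from converging.

\section{Applications}\label{sec:app}
\subsection{Application to generalized linear mixed models}\label{sec:glmm}
Consider $n$ panels of binary responses with
\[
\operatorname{logit}P(y_{ij}=1|\theta,\alpha_i)=x_{ij}'\theta+\alpha_i,\qquad j=1,\dots,n_i,
\]
and prior $\theta\sim\N(0,I_d)$. The $\alpha_i$ are independent centered normal variables with a fixed known variance, and the $n_i$ are bounded. Let $D$ be the matrix with rows $x_{ij}'$. After a rescaling of $\theta$, Assumption \ref{ass:V} holds with $\kappa^2=1+\|D\|_{\op}^2/4$.

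For each panel we use the debiased estimator of Blanchet and Glynn (2015), which He et al.\ (2022) applied to VBIL. A weight is $w=p(y_i|\theta,\alpha)$, with $\alpha$ drawn from its normal law. Draw $L\ge1$ with $P(L=l)=2\cdot3^{-l}$, then a weight $w_0$ and $2^L$ further weights. Let $\bar w$ be the mean of the latter, and $\bar w_1,\bar w_2$ the means of their two halves. Estimate $\log p(y_i|\theta)$ by
\begin{equation}\label{eq:mlmc}
\log w_0+\tfrac12\,3^L\big\{\log\bar w-\tfrac12\log\bar w_1-\tfrac12\log\bar w_2\big\}.
\end{equation}
This takes five weights on average. The Appendix shows that the sum over panels satisfies Assumption \ref{ass:z} with $\sigma^2=O(n)$, and that $|\nabla V(0)|^2=O(n\|D\|_{\op}^2)$.

In the high-dimensional regime $n=O(d)$, $\|D\|_{\op}=O(1)$, Theorem \ref{thm:up}(i) therefore gives error $O(d^3/M)$. Five weights per panel give the same order of guarantee as the exact likelihood, and the number of particles need not be tuned to $\theta$.

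\subsection{Application to methods that use derivatives}\label{sec:der}
Let $R_j(M)$ be the minimax error over $\mathcal V$ when each of the $M$ calls returns $V$ and all its derivatives up to order $j$, without noise.

\begin{corollary}\label{cor}
For $j\in\{0,1,2\}$, $d\ge d_0(k,\delta_0)$ and $1\le M\le d^k$,
\[
c\,\delta^2d\min\{1,d^{2-j}/M\}\le R_j(M)\le C\,\delta^2d\min\{1,d^{2-j}/M\}.
\]
\end{corollary}

For fixed $\delta$ and $\eps$ in the range above, error $\eps$ thus requires order $d^3/\eps$ values, $d^2/\eps$ gradients or $d/\eps$ Hessians. Upper bounds of this type for $j=1,2$ are in the papers cited in the Introduction. The corollary adds the matching lower bounds.

\section{Conclusion}
For normal approximations to well-conditioned log-concave posteriors, the linear law of TNK holds in finite samples, and both of its terms have the minimax order. The slope is also optimal in its leading constant as $d\to\infty$.

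We have not determined the optimal dependence on a large condition number or treated other variational families. The lower bound for the intercept is proved only for budgets polynomial in $d$. The lower bound for the slope assumes independent errors, so it does not cover the use of common random numbers.

\section*{Appendix}
We write $\|X\|_r=(\E|X|^r)^{1/r}$, $\Delta=\lambda-\lambda^*$ and $\Delta_t=\lambda_t-\lambda^*$. We use two standard inequalities for $r\ge2$, whose constants do not depend on any dimension. For a continuously differentiable vector function $g$, the Gaussian Poincar\'e inequality of Pisier (1986) gives
\begin{equation}\label{eq:poin}
\|g(Z)-\E g(Z)\|_r\le C_r\big\|\,\|\nabla g(Z)\|_F\big\|_r.
\end{equation}
For independent centered random vectors $X_1,\dots,X_S$, the Marcinkiewicz-Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\|\bar X\|_r\le C_rS^{-1/2}\max_s\|X_s\|_r.
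\end{equation}

\subsection*{Preliminary bounds}
For a direction $v=(h,A)$ with $A$ symmetric, put $w=h+AZ$. Differentiating \eqref{eq:KL} and using the formula for the score,
\begin{align}
\nabla\KL(\lambda)&=\big(\E\nabla V,\ \sym\{(\E\nabla^2V)B\}-B^{-1}\big),\label{eq:d1}\\
\nabla^2\KL(\lambda)[v,v]&=\E(w'\nabla^2V\,w)+\tr\{(B^{-1}A)^2\},\label{eq:d2}\\
I_F(\lambda)[v,v]&=\E|B^{-1}w|^2+\tr\{(B^{-1}A)^2\},\label{eq:fish}
\end{align}
where the derivatives of $V$ are taken at $m+BZ$. Since $\E|w|^2=|v|^2$, we have $\nabla^2\KL\succeq\kappa^{-1}I$ everywhere and $\nabla^2\KL\preceq5\kappa I$ on $\Lambda$. The function $\KL$ also diverges as $B$ becomes singular, so it has a unique minimizer $\lambda^*=(m_*,B_*)$.

At the minimizer, \eqref{eq:d1} gives $\E\nabla V=0$ and $\E\nabla^2V=B_*^{-2}$, because $A\mapsto\sym(AB_*)$ is injective on symmetric matrices. The eigenvalues of $B_*$ therefore lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and $\Lambda$ contains the ball of radius $1/(2\sqrt\kappa)$ about $\lambda^*$. As $\theta\mapsto\nabla V(\theta)-\theta$ is $\delta$-Lipschitz, strong convexity and \eqref{eq:d1} give
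\begin{equation}\label{eq:start}
|(0,I)-\lambda^*|\le\kappa|\nabla\KL(0,I)|\le\kappa\{|\nabla V(0)|+2\delta\sqrt d\}.
\end{equation}

\begin{lemma}\label{lem:geo}
(a) On $\Lambda$, the matrices $\nabla^2\KL$ and $I_F$ are bounded by $C$ and are $C$-Lipschitz, in operator norm.

\noindent(b) For $\lambda\in\Lambda$, as functions of the same $Z$,
\begin{gather*}
\|\zeta_\lambda\|_8\le Cd,\qquad \|\zeta_\lambda-\zeta_*\|_8\le Cd|\Delta|,\\
\|f_*\|_8+\|\nabla f_*\|_8\le C\delta\sqrt d,\qquad \|f_\lambda-f_*\|_8+\|\nabla f_\lambda-\nabla f_*\|_8\le C|\Delta|.
\end{gather*}
(c) The bounds \eqref{eq:tau} hold.
\end{lemma}

\begin{proof}
(a) The claims for $I_F$ follow from \eqref{eq:fish}. Write the first term of \eqref{eq:d2} as an integral against $q_\lambda(\theta)$, with $w=h+AB^{-1}(\theta-m)$. At fixed $\theta$, the derivative of $w$ in direction $v$ is $-AB^{-1}w$. The third derivative of $\KL$ in direction $v$ is therefore
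\[
\E\{\langle\zeta_\lambda,v\rangle\,w'\nabla^2V\,w\}-2\E(w'\nabla^2V\,AB^{-1}w)-2\tr\{(B^{-1}A)^3\}.
\]
Its modulus is at most $C|v|^3$, since $\|\langle\zeta_\lambda,v\rangle\|_2\le C|v|$ and $\|w\|_4\le C|v|$. Polarization bounds the full third derivative.

(b) The bounds on the score follow from its formula and $\|ZZ'-I\|_F\le|Z|^2+\sqrt d$. Next, $\nabla f_*$ has mean zero, and $\nabla^2f_*=B_*\nabla^2V B_*-I$ has mean zero and operator norm at most $\kappa^2-1$. Thus $\|\nabla^2f_*\|_F\le C\delta\sqrt d$, and two applications of \eqref{eq:poin} give the third bound. Finally, with $\theta=m+BZ$ and $\theta_*=m_*+B_*Z$,
\[
\nabla f_\lambda-\nabla f_*=(B-B_*)\nabla V(\theta_*)+B\{\nabla V(\theta)-\nabla V(\theta_*)\}.
\]
The first term has mean zero and a Jacobian of Frobenius norm at most $C|\Delta|$. The second has length at most $C|m-m_*+(B-B_*)Z|$. By \eqref{eq:poin}, both have $L^8$ norm at most $C|\Delta|$, and hence so does $f_\lambda-f_*$.

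(c) By (b), $\tau_0\le\kappa\|f_*\|_4^2\|\zeta_*\|_4^2\le C\delta^2d^3$. By \eqref{eq:d2} and \eqref{eq:fish},
\[
\{H-I_F(\lambda^*)\}[v,v]=\E\{(B_*^{-1}w)'\,\nabla^2f_*\,(B_*^{-1}w)\}.
\]
This is a quadratic form in the entries of $(B_*^{-1}h,B_*^{-1}A)$ with matrix $\E(\nabla^2f_*\otimes\wt Z\wt Z')$, where $\wt Z=(1,Z')'$. For a centered scalar $g(Z)$, Bessel's inequality for the Hermite polynomials of degrees one and two gives $\|\E(g\wt Z\wt Z')\|_F^2\le2\E g^2$. Applying this to each entry of $\nabla^2f_*$ yields $\|H-I_F(\lambda^*)\|_F\le C\delta\sqrt d$. Since $\lambda$ has $d(d+3)/2$ coordinates,
\[
|\tau_1-d(d+3)/2|\le\|H^{-1}\|_F\,\|H-I_F(\lambda^*)\|_F\le C\delta d^{3/2}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:up}}
Take $r=2$, or $r\in\{2,4\}$ under the conditions of (ii). Fix $\lambda\in\Lambda$ and put
\[
\xi_s=\E z_s-z_s,\qquad X_s=\{f_\lambda(Z_s)+\xi_s\}\zeta_\lambda(Z_s)-\nabla\KL(\lambda).
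\]
Assumption \ref{ass:z} gives $\E(\xi_s|Z_s)=0$, so the $X_s$ are independent and centered. The estimator \eqref{eq:grad} equals
\[
\wh g=\frac S{S-1}\big\{\nabla\KL(\lambda)+\bar X-(\bar f+\bar\xi)\bar\zeta\big\}.
\]
Apply \eqref{eq:MZ} and Lemma \ref{lem:geo}(b), using H\"older's inequality for the terms containing $f$ and conditioning on the $Z_s$ for those containing $\xi$. Together with $|\nabla\KL(\lambda)|\le C|\Delta|$, this gives
\begin{equation}\label{eq:noise}
\|\bar X\|_r\le\frac{Cd(\nu+|\Delta|)}{\sqrt S},\qquad
\|\wh g-\nabla\KL(\lambda)-\bar X\|_r\le\frac{Cd(\nu+|\Delta|)}S.
\end{equation}

(i) The map $\lambda\mapsto\lambda-\gamma\nabla\KL(\lambda)$ fixes $\lambda^*$ and has Lipschitz constant $1-1/(5\kappa^2)$ on $\Lambda$. Put $\wt\lambda_t=\lambda_t-\gamma\wh g_t$. If $C_0$ is large enough and $S_t\ge C_0d^2$, then \eqref{eq:noise} and Minkowski's inequality give
\begin{equation}\label{eq:rec}
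\|\Delta_{t+1}\|_r\le\|\wt\lambda_t-\lambda^*\|_r\le\rho\|\Delta_t\|_r+Cd\nu/\sqrt{S_t}.
\end{equation}
In Algorithm \ref{alg:1} we have $S_t\ge\frac12(1-\rho)\rho^{T-1-t}M$, so
\[
\|\Delta_T\|_r\le\rho^T|\Delta_0|+\frac{Cd\nu}{\sqrt M}\sum_{i\ge0}\rho^{i/2}.
\]
Now $\rho^T\le Ce^{-cM/d^2}\le Cd/\sqrt M$. With \eqref{eq:start} we obtain
\begin{equation}\label{eq:pilot}
\|\wh\lambda_M-\lambda^*\|_r\le Cd\nu/\sqrt M+C|\nabla V(0)|e^{-cM/d^2}.
\end{equation}
Part (i) follows because $\Ex(\lambda)\le\frac52\kappa|\Delta|^2$ on $\Lambda$.

(ii) Put $\eps=d^2\nu^2/M$, so that $\eps\le\beta$. Condition \eqref{eq:beta} implies
\[
S\ge c\,d^2\beta^{-2/3}\log(e+|\nabla V(0)|/\nu),\qquad JS=M\{1+O(\beta^{1/3})\}.
\]
For small enough $\beta$ it follows that $S\ge S_{\min}$, and that the second term of \eqref{eq:pilot} at budget $S$ is at most $Cd\nu/\sqrt S$. By \eqref{eq:pilot} and \eqref{eq:rec}, the iterates of Algorithm \ref{alg:2} satisfy
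\begin{equation}\label{eq:iter}
\|\Delta_t\|_4,\ \|\wt\lambda_t-\lambda^*\|_4\le Cd\nu/\sqrt S\le C\min\{\nu,\sqrt{J\eps}\}.
\end{equation}
The projection moves $\wt\lambda_t$ by at most $|\wt\lambda_t-\lambda^*|$, and does not move it if that distance is below $1/(2\sqrt\kappa)$. Hence $|\lambda_{t+1}-\wt\lambda_t|\le C|\wt\lambda_t-\lambda^*|^2$. Lemma \ref{lem:geo}(a) gives $|\nabla\KL(\lambda_t)-H\Delta_t|\le C|\Delta_t|^2$. Sum \eqref{eq:step} over $t$ and divide by $\gamma J$. With $\bar\Delta=\bar\lambda_M-\lambda^*$, the bounds \eqref{eq:noise} and \eqref{eq:iter} yield
\[
\Big\|H\bar\Delta+\frac1{JS}\sum_{t,s}X_{ts}\Big\|_2\le C\Big(\frac{\sqrt{J\eps}}J+J\eps+\frac{d\nu}S\Big)\le C\sqrt\eps\,\beta^{1/6}.
\]
The three terms come from the end points, the quadratic errors and the second bound in \eqref{eq:noise}, respectively.

Define $U_{ts}=f_*(Z_{ts})\zeta_*(Z_{ts})+\xi_{ts}\zeta_{\lambda_t}(Z_{ts})$. Both $U_{ts}$ and $X_{ts}-U_{ts}$ are martingale differences. By Lemma \ref{lem:geo}(b), $\|X_{ts}-U_{ts}\|_2\le Cd(1+\nu)\sqrt{J\eps}$. The average of these $JS$ differences therefore has $L^2$ norm at most $C\sqrt{\beta J\eps}\le C\sqrt\eps\,\beta^{1/3}$. Consequently
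\begin{equation}\label{eq:lin}
\|\bar\Delta+H^{-1}\bar U\|_2\le C\sqrt\eps\,\beta^{1/6}.
\end{equation}
The conditional covariance of $U_{ts}$ is $\Gamma+\sigma^2I_F(\lambda_t)$. By Lemma \ref{lem:geo}(a), \eqref{eq:tau} and \eqref{eq:iter},
\[
\E(\bar U'H^{-1}\bar U)=\frac{\tau_0+\sigma^2\tau_1+O(\sigma^2d^2\sqrt{J\eps})}{JS}=\frac{\tau_0+\sigma^2\tau_1}M+O(\eps\beta^{1/3}).
\]
In particular $\|\bar U\|_2+\|\bar\Delta\|_2\le C\sqrt\eps$. Finally, $|\Ex(\bar\lambda_M)-\frac12\bar\Delta'H\bar\Delta|\le C|\bar\Delta|^3$, and
\[
\E|\bar\Delta|^3\le\|\bar\Delta\|_2\|\bar\Delta\|_4^2\le CJ\eps^{3/2}\le C\eps\beta^{1/6}.
\]
These bounds and \eqref{eq:lin} prove \eqref{eq:law}.

(iii) Here $M\eps$ is constant, so \eqref{eq:lin} shows that $\sqrt M(\bar\Delta+H^{-1}\bar U)\to0$ in $L^2$. The $U_{ts}$ have bounded fourth moments. By \eqref{eq:iter}, their conditional covariances converge to $\Gamma+\sigma^2I_F(\lambda^*)$ in $L^1$, uniformly in $t$ and $s$. Since $JS/M\to1$, the martingale central limit theorem completes the proof.\qed

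\subsection*{A rank inequality}
Let $p=2k+2$, and give the space $(\R^d)^{\otimes p}$ its entrywise inner product. Let $e_i$, for $i\in\{1,\dots,d\}^2$, and $e_l$, for $l\in\{1,\dots,d\}^k$, be the standard basis tensors of orders $2$ and $k$. Put $\Omega=\sum_le_l\otimes e_l$. For every $d\times d$ matrix $W$ and unit vector $u$,
\begin{equation}\label{eq:embed}
\langle W\otimes\Omega,u^{\otimes p}\rangle=u'Wu.
\end{equation}

\begin{lemma}\label{lem:rank}
For any $x_1,\dots,x_M\in\R^d$, let $\Pi$ be the orthogonal projection onto the span of $x_1^{\otimes p},\dots,x_M^{\otimes p}$. Then
\[
\sum_i|\Pi(e_i\otimes\Omega)|^2\le M.
\]
If the span also includes all partial derivatives of $x\mapsto x^{\otimes p}$ of order at most $j$ at these points, the bound holds with $M\binom{d+j}j$ in place of $M$.
\end{lemma}

\begin{proof}
Call the sum $\Sigma$, and write $\Pi(e_i\otimes\Omega)=\sum_{s=1}^Mc_{is}x_s^{\otimes p}$. Define a square matrix $Q$ of size $d^{k+2}$ by
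\[
Q_{(i',l'),(i,l)}=\langle\Pi(e_i\otimes\Omega),\,e_{i'}\otimes e_{l'}\otimes e_l\rangle
=\sum_{s=1}^M\big(x_s^{\otimes(k+2)}\big)_{(i',l')}\cdot c_{is}\big(x_s^{\otimes k}\big)_l.
\]
The last expression shows that $Q$ has rank at most $M$. The middle one gives $\|Q\|_F^2=\Sigma$ and
\[
\tr Q=\sum_i\langle\Pi(e_i\otimes\Omega),e_i\otimes\Omega\rangle=\Sigma.
\]
The trace is at most the sum of the singular values, so $\Sigma^2=(\tr Q)^2\le M\|Q\|_F^2=M\Sigma$.

For the second claim, each derivative at $x_s$ is a limit, as $h\to0$, of difference quotients formed from the $\binom{d+j}j$ points $x_s+h\alpha$, where $\alpha$ ranges over the multi-indices of order at most $j$. Thus $Q$ is a limit of matrices of rank at most $M\binom{d+j}j$, and its rank obeys the same bound. The rest of the argument is unchanged.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:low}}
The upper bound in (i) is attained either by Algorithm \ref{alg:1} or, in view of \eqref{eq:start}, by returning $(0,I)$. The upper bound in (ii) follows from \eqref{eq:law} and \eqref{eq:tau} with $\beta=d^2(\nu^2+2)/M$. For the lower bounds, fix an algorithm and let $R_0$ be its largest expected error over $\mathcal V$.

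\medskip\noindent\emph{Step 1: a random posterior.}
Fix $\eta\in(0,1/4]$; constants may now depend on $\eta$ as well. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[1/2,1+2\eta]$ and vanishes outside $[1/4,1+3\eta]$. For a small constant $c_1$, take numbers
\[
0<\eps\le c_1^2\delta^2d,\qquad 0\le a\le c_1\delta/\sqrt d.
\]
Let $P=d(d+1)/2$. Let $W$ be a symmetric matrix whose $P$ coordinates in a Frobenius-orthonormal basis are independent $\N(0,\eps/P)$. Let $G$ be an independent tensor of order $p$ with independent standard normal entries. With $u=x/|x|$, set $V(0)=0$ and
\begin{equation}\label{eq:hard}
V(x)=\tfrac12|x|^2+\tfrac12\chi(|x|/\sqrt d)\,|x|^2\,\langle W\otimes\Omega+aG,\ u^{\otimes p}\rangle.
\end{equation}
Let $\mathcal G$ be the event on which
\[
\|W\|_F\le2\sqrt\eps,\qquad\|W\|_{\op}\le C\sqrt{\eps/d},\qquad
\sup_{|u_1|=\dots=|u_p|=1}\langle G,u_1\otimes\dots\otimes u_p\rangle\le C\sqrt d.
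\]
Its complement has probability at most $Ce^{-cd}$. Indeed, the supremum is at most twice the maximum over a product of $1/(2p)$-nets of the sphere, which is a maximum of at most $(1+4p)^{pd}$ standard normal variables. The same argument applies to $\|W\|_{\op}$, and the first condition is a chi-squared tail bound.

By \eqref{eq:embed}, the second term of \eqref{eq:hard} is $d\,\Psi(x/\sqrt d)$, where
\[
\Psi(v)=\tfrac12\chi(|v|)\big\{v'Wv+a|v|^{2-p}\langle G,v^{\otimes p}\rangle\big\}.
\]
This function is supported in $1/4\le|v|\le2$. On $\mathcal G$, the product rule gives
\[
\sup_x\|\nabla^2V(x)-I\|_{\op}=\sup_v\|\nabla^2\Psi(v)\|_{\op}\le C(\sqrt{\eps/d}+a\sqrt d)\le Cc_1\delta.
\]
Choose $c_1$ so small that on $\mathcal G$ both this quantity and $\|W\|_{\op}$ are at most $\min\{\eta,\delta/\kappa\}$. Since $\nabla V(0)=0$, we then have $V\in\mathcal V$ on $\mathcal G$.

\medskip\noindent\emph{Step 2: the optimum is almost determined by $W$.}
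Put $B_W=(I+W)^{-1/2}$ and $\lambda_W=(0,B_W)$. Condition on a $W$ that satisfies its two bounds in $\mathcal G$. Let $x\sim q_{\lambda_W}$ have score $\zeta$, and write $\chi$ for $\chi(|x|/\sqrt d)$. Since $\log q_{\lambda_W}(x)=-x'(I+W)x/2+\text{const}$,
\[
\nabla\KL(\lambda_W)=\tfrac12\E_x\{\zeta\,(\chi-1)\,x'Wx\}+\tfrac a2\,\E_x\{\zeta\,\chi\,|x|^2\langle G,u^{\otimes p}\rangle\}.
\]
The eigenvalues of $B_W$ lie in $[1-\eta,1+\eta]$, so $\chi=1$ except with probability $Ce^{-cd}$. By H\"older's inequality, the first term has length at most $C\sqrt\eps\,e^{-cd}$.

For the second term, let $\wt x$ be an independent copy of $x$. Averaged over $G$, its squared length is
\[
\frac{a^2}4\E\big\{\langle\zeta,\wt\zeta\rangle\,\chi\wt\chi\,|x|^2|\wt x|^2(u'\wt u)^p\big\}
\le Ca^2d^2\,\E|\zeta|^2\,\big\{\E(x'\wt x/d)^{2p}\big\}^{1/2}\le Ca^2d^{4-p/2}.
\]
Here we used the support of $\chi$, the Cauchy-Schwarz inequality, $\E|\zeta|^2\le Cd^2$ and $\E(x'\wt x)^{2p}\le Cd^p$. On $\mathcal G$, strong convexity gives $|\lambda^*-\lambda_W|\le\kappa|\nabla\KL(\lambda_W)|$. As $p=2k+2$,
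\begin{equation}\label{eq:close}
\|(\lambda^*-\lambda_W)1_{\mathcal G}\|_2\le C\sqrt\eps\,e^{-cd}+Ca\,d^{(3-k)/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the output yields an estimate of $W$.}
Let $\wh\lambda=(\wh m,\wh B)$ be the output, and obtain $\wt B$ by clipping the eigenvalues of $\wh B$ to $[1-\eta,1+\eta]$. Let $\wh W$ be the projection of $\wt B^{-2}-I$ onto the Frobenius ball of radius $2\sqrt\eps$.

Work on $\mathcal G$, where the eigenvalues of $B_*$ also lie in $[1-\eta,1+\eta]$. The excess $\Ex(\wh\lambda)$ is the sum of the first-order Taylor remainders at $\lambda^*$ of the two convex terms in \eqref{eq:KL}. The first remainder is at least $\frac12(1-\eta)\|\wh B-B_*\|_F^2\ge\frac12(1-\eta)\|\wt B-B_*\|_F^2$. Let $(\wh b_i,\wh v_i)$ and $(b_l,v_l)$ be orthonormal eigenpairs of $\wh B$ and $B_*$, let $\wt b_i$ be the clipped eigenvalues, and put $\psi(x)=x-1-\log x$. The second remainder is
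\[
\sum_{i,l}(\wh v_i'v_l)^2\psi(\wh b_i/b_l)\ge\sum_{i,l}(\wh v_i'v_l)^2\frac{(\wt b_i-b_l)^2}{2(1+\eta)^2}=\frac{\|\wt B-B_*\|_F^2}{2(1+\eta)^2}.
\]
Hence $\Ex(\wh\lambda)\ge(1-\eta)^2\|\wt B-B_*\|_F^2$. The same expansion in eigenvectors gives
\[
\|\wh W-W\|_F\le\|\wt B^{-2}-B_W^{-2}\|_F\le2(1-\eta)^{-3}\|\wt B-B_W\|_F.
\]
Outside $\mathcal G$ we use $\|\wh W-W\|_F\le2\sqrt\eps+\|W\|_F$, which contributes at most $C\sqrt\eps\,e^{-cd}$ in $L^2$. With \eqref{eq:close},
\begin{equation}\label{eq:reduce}
\big(\E\|\wh W-W\|_F^2\big)^{1/2}\le2(1-\eta)^{-4}\sqrt{R_0}+C\sqrt\eps\,e^{-cd}+Ca\,d^{(3-k)/2}.
\end{equation}

\medskip\noindent\emph{Step 4: a bound for every estimate of $W$.}
Up to known terms, each response is a linear function of the normal vector $(W,G)$ plus independent normal noise. Its coefficients are determined by the past and by the algorithm's random numbers. By induction on the number of responses, the conditional law of $(W,G)$ is the normal law that would result if the realized points had been fixed in advance.

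The conditional covariance of $W$ thus has the form $\{(P/\eps)I+\mathcal I\}^{-1}$, where $\mathcal I$ is the information matrix of the realized points. A positive definite $P\times P$ matrix $A$ satisfies $\tr A^{-1}\ge P^2/\tr A$, and $P\ge d^2/2$. If $\tr\mathcal I\le b$ for every choice of points, it follows that
\begin{equation}\label{eq:bayes}
\E\|\wh W-W\|_F^2\ge\big(1/\eps+4b/d^4\big)^{-1}.
\end{equation}

\medskip\noindent\emph{Step 5: the intercept.}
Let $M\le d^k$, and take
\[
\eta=\tfrac14,\qquad a=c_1\delta/\sqrt d,\qquad\eps=c_1^2\delta^2\min\{d,\ d^3/M\}.
\]
At each nonzero point $x$, reveal $\langle W\otimes\Omega+aG,x^{\otimes p}\rangle$ exactly. The original response can be simulated from this number. The revealed data are equivalent to $\Pi(W\otimes\Omega)+a\Pi G$, and $\Pi G$ is standard normal on the range of $\Pi$. Therefore $\mathcal I[W,W]=a^{-2}|\Pi(W\otimes\Omega)|^2$. The trace of this form over symmetric matrices is at most its trace over all matrices, so Lemma \ref{lem:rank} allows $b=M/a^2$.

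Now $4b/d^4\le4/\eps$, and \eqref{eq:bayes} gives $\E\|\wh W-W\|_F^2\ge\eps/5$. Since $\eps\ge c_1^2\delta^2d^{3-k}$, the last term of \eqref{eq:reduce} is at most $C\sqrt{\eps/d}$. For $d\ge d_0$ we conclude that
\begin{equation}\label{eq:int}
R_0\ge c\min\{\delta^2d,\ \delta^2d^3/M\}.
\end{equation}

\medskip\noindent\emph{Step 6: the slope.}
Let $\sigma>0$ and let $M$ be arbitrary. Take $a=0$ and $\eps=\min\{c_1^2\delta^2d,\ \sigma^2d^2/(\eta M)\}$. The coefficient of $W$ in a response is $\frac12\chi xx'$, whose Frobenius norm is at most $\frac12(1+3\eta)^2d$. We may thus take $b=M(1+3\eta)^4d^2/(4\sigma^2)$, and \eqref{eq:bayes} becomes
\begin{equation}\label{eq:slope}
\E\|\wh W-W\|_F^2\ge\Big\{\frac1\eps+\frac{(1+3\eta)^4M}{\sigma^2d^2}\Big\}^{-1}.
\end{equation}
For $\eta=1/4$ this is at least $\eps/40$. By \eqref{eq:reduce}, $R_0\ge c\min\{\delta^2d,\sigma^2d^2/M\}$ for $d\ge d_0$. This proves (i) when $\sigma^2\ge\delta^2d$, and \eqref{eq:int} proves it otherwise.

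In the regime of (ii), for each fixed $\eta$ we eventually have $\eps=\sigma^2d^2/(\eta M)$. Then \eqref{eq:reduce} and \eqref{eq:slope} give
\[
\liminf\frac{4M\,R(M)}{\sigma^2d^2}\ge\frac{(1-\eta)^8}{\eta+(1+3\eta)^4}.
\]
Letting $\eta\to0$ completes the proof.\qed

\subsection*{Proof of Corollary \ref{cor}}
The case $j=0$ is Theorem \ref{thm:low}(i). For $j=1,2$, the derivatives of \eqref{eq:hard} up to order $j$ at a point are determined by those of the polynomial $\langle W\otimes\Omega+aG,x^{\otimes p}\rangle$. Reveal the latter in Step 5 and use the second claim of Lemma \ref{lem:rank}. The argument then applies with $M\binom{d+j}j\le3Md^j$ in place of $M$ and $k+3$ in place of $k$. This proves the lower bound.

For the upper bound, replace \eqref{eq:grad} by the average of $S$ independent copies of
\[
\big(B^{-1}\nabla f_\lambda,\ \sym(B^{-1}\nabla f_\lambda Z')\big)\quad(j=1),\qquad
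\big(B^{-1}\nabla f_\lambda,\ \sym(B^{-1}\nabla^2f_\lambda)\big)\quad(j=2).
\]
The first is the estimator of Roeder et al.\ (2017). Both are unbiased, by \eqref{eq:d1} and Gaussian integration by parts. Lemma \ref{lem:geo}(b) and the bound $\|\nabla^2f_\lambda\|_F\le C(\delta\sqrt d+|\Delta|)$ show that one copy has $L^2$ norm at most $Cd^{1-j/2}(\delta\sqrt d+|\Delta|)$. The proof of Theorem \ref{thm:up}(i), with $S_{\min}=\lceil C_0d^{2-j}\rceil$, gives error at most $C\delta^2d^{3-j}/M$ on $\mathcal V$. Returning $(0,I)$ gives $C\delta^2d$.\qed

\subsection*{Derivation for Section \ref{sec:glmm}}
Constants here may depend on $\max_in_i$ and on the variance of the random effects. Write $w(\alpha)=p(y_i|\theta,\alpha)$. The product of $w(\alpha)$ and the normal density of $\alpha$ is log-concave in $(\theta,\alpha)$, so $p(y_i|\theta)$ is log-concave by Pr\'ekopa's theorem. The Hessian of $-\log p(y_i|\theta)$ is a conditional mean of $-\nabla_\theta^2\log w$ minus a covariance matrix, and so is at most $\frac14\sum_jx_{ij}x_{ij}'$. Hence $I\preceq\nabla^2V\preceq\kappa^2I$, and Assumption \ref{ass:V} holds for the parameter $\sqrt\kappa\,\theta$. Also, $\nabla V(0)$ is $D'$ times a vector with entries in $[-1,1]$.

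Since $|\partial_\alpha\log w|\le n_i$ for every $\theta$, the ratio $w(\alpha)/\E w$ lies between $ce^{-n_i|\alpha|}$ and $Ce^{n_i|\alpha|}$. Its moments of orders $8$ and $-4$ are thus bounded uniformly in $\theta$. Let $A_l$ be the average of $2^l$ independent such ratios. From $0\le\psi(x)\le(x-1)^2/x$, \eqref{eq:MZ} and Jensen's inequality,
\[
\E\psi(A_l)^2\le\{\E(A_l-1)^8\,\E A_l^{-4}\}^{1/2}\le C4^{-l}.
\]
Given $L=l$, the expression in braces in \eqref{eq:mlmc} is $-\psi(A_l)$ plus the average of two copies of $\psi(A_{l-1})$. The second term of \eqref{eq:mlmc} therefore has second moment at most $C\sum_l(3/4)^l$. Its mean telescopes to $\E\psi(A_0)=\log p(y_i|\theta)-\E\log w_0$. So \eqref{eq:mlmc} is unbiased with variance at most $C$, and summing independent estimates over the panels gives $\sigma^2\le Cn$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
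Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}.

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}.

Diao, M., Balasubramanian, K., Chewi, S. and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures-Wasserstein space. \emph{ICML}.

Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}.

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. \emph{SIAM Journal on Scientific Computing}, 34.

Gunawan, D., Tran, M.-N. and Kohn, R. (2017). Fast inference for intractable likelihood problems using variational Bayes. arXiv:1705.06679.

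He, Z., Xu, Z. and Wang, X. (2022). Unbiased MLMC-based variational Bayes for likelihood-free inference. \emph{SIAM Journal on Scientific Computing}, 44. arXiv:2109.12728.

Hinrichs, A., Krieg, D., Novak, E. and Vyb\'\i ral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{Journal of Complexity}, 65.

Kim, K., Ma, Y.-A. and Gardner, J. R. (2024). Linear convergence of black-box variational inference: should we stick the landing? \emph{AISTATS}.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. \emph{NeurIPS}.

Le Fay, Y., Chopin, N. and Barthelm\'e, S. (2025). Least squares variational inference. arXiv preprint.

Ong, V. M. H., Nott, D. J., Tran, M.-N., Sisson, S. A. and Drovandi, C. C. (2018). Variational Bayes with synthetic likelihood. \emph{Statistics and Computing}, 28.

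Park, J. R., Jang, U. and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.

Pitt, M. K., Silva, R. S., Giordani, P. and Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. \emph{Journal of Econometrics}, 171.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30.

Richter, L., Boustati, A., N\"usken, N., Ruiz, F. J. R. and Akyildiz, \"O. D. (2020). VarGrad: a low-variance gradient estimator for variational inference. \emph{NeurIPS}.

Roeder, G., Wu, Y. and Duvenaud, D. (2017). Sticking the landing: simple, lower-variance gradient estimators for variational inference. \emph{NeurIPS}.

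Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. \emph{Annals of Mathematical Statistics}, 29.

Salimans, T. and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. \emph{Bayesian Analysis}, 8.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}.

Tran, M.-N., Nott, D. J. and Kohn, R. (2017). Variational Bayes with intractable likelihood. \emph{Journal of Computational and Graphical Statistics}, 26. arXiv:1503.08621.

Vyb\'\i ral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Advances in Mathematics}, 368.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
\par\endgroup
\end{document}
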